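# A Near-Optimal Query Bound for Quantum Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum solvers for semidefinite programs (SDPs) with $m$ constraints in dimension $n$ reach precision $\epsilon$ with $\tilde O(\sqrt m/\epsilon^4+\sqrt n/\epsilon^5)$ queries. The square roots are known to be necessary, while the correct power of $\epsilon$ has remained open. Let $d_+=\max\{m,n\}$ and $d_-=\min\{m,n\}$. For every fixed $\delta>0$, we give a solver that makes $\tilde O\big(\epsilon^{-\delta}(\sqrt{d_+}/\epsilon^2+\sqrt{d_-}/\epsilon^3+1/\epsilon^5)\big)$ queries. We also show that $\Omega(\sqrt{d_+}/\epsilon^2)$ queries are necessary when $d_-\ge\epsilon^{-2}$. The optimal exponent is therefore $2$ whenever, in addition, $d_+\ge\max\{d_-/\epsilon^2,\epsilon^{-6}\}$. The solver stores the heavy eigenspaces of a Gibbs state in a reusable fermionic register, and it runs an online learner that seldom has to replace this state.

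## 1 Introduction

Semidefinite programming underlies online PCA, kernel and metric learning, and the learning of quantum states. At low precision, an SDP reduces to a zero-sum game in which one player chooses a constraint and the other chooses a density matrix. Given Hermitian $A_1,\dots,A_m\in\mathbb C^{n\times n}$ with $\|A_j\|\le1$, the game is

$$\min_{y\ge0,\ \sum_jy_j=1}\lambda_{\max}\Big(\sum_jy_jA_j\Big)=\max_{X\succeq0,\ \operatorname{Tr}X=1}\ \min_j\operatorname{Tr}(A_jX).\tag{1}$$

We call the indices $j$ *rows*.

Quantum algorithms solve (1) by matrix multiplicative weights [7], preparing the iterates as Gibbs states. The best general bound known to us is $\tilde O(\sqrt m/\epsilon^4+\sqrt n/\epsilon^5)$ queries, due to van Apeldoorn and Gilyén [3]. The known lower bounds include $\Omega(\sqrt m+\sqrt n)$ [12] and $\tilde\Omega(\sqrt m/\epsilon)$ [3].

Faster methods exist for diagonal inputs. They list the heavy coordinates of a Gibbs distribution and reuse the list while the weights remain stable. Neither step carries over directly to matrices. A heavy eigenvector is too expensive to write down, and the matrix exponential is not operator monotone. The Fermionic Multiscale Weights (FMW) algorithm of this paper replaces both steps.

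**Main Contribution.**

- FMW solves (1) with $\tilde O\big(\epsilon^{-\delta}(\sqrt{d_+}/\epsilon^2+\sqrt{d_-}/\epsilon^3+1/\epsilon^5)\big)$ queries. This lowers the power of $1/\epsilon$ in front of both $\sqrt m$ and $\sqrt n$.
- At inverse temperature $\beta$, we construct a substitute for $k$ copies of a Gibbs state with $\tilde O(\beta\sqrt{nk})$ queries. It needs no spectral gap, and it gives unbiased estimates of arbitrarily many noncommuting observables.
- An $\Omega(\sqrt{d_+}/\epsilon^2)$ lower bound shows that the leading term is optimal up to $\epsilon^{-\delta}$ and logarithms, whichever of $m,n$ is larger.

All our bounds count queries, and we make no claim about gate complexity. For large $m\approx n$, a gap of order $\epsilon^{-1-\delta}$ remains.

**Related Work.** Quantum SDP solvers were introduced in [12] and improved in [5, 11, 3]. The additive form $\sqrt m+\sqrt n$ comes from the quantum OR lemma [22, 11], whose argument we also use. A classical sublinear solver for sparse SDPs was recently given in [10].

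For diagonal inputs, (1) is a matrix game. Quantum algorithms solve it with $\tilde O(\sqrt{m+n}/\epsilon^3)$ queries [4], later improved to $\tilde O(\sqrt{m+n}/\epsilon^{2.5}+\epsilon^{-3})$ [9, 18]. These improvements separate heavy from light coordinates, as in Hamoudi's preparation of many copies of a state [21]. Our Gibbs samples are a basis-free version of that separation. A lower bound of $\Omega(\sqrt{d_+\min\{d_-,1/\epsilon\}})$ entry queries appears in [23, 24].

Several other ingredients have precedents. Our outer loop is the method of Grigoriadis and Khachiyan [20], with experts that live on intervals as in [17]. Resolvent potentials come from spectral sparsification [8, 1]. Reusing softmax weights while they are stable appears in [14], and our treatment of rows follows Clarkson's constraint sampling [16]. Estimating many observables through measurements that preserve a thermal state is the idea of [15].

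## 2 Problem setup

### 2.1 Input model and solution concept

A unitary $U$ is a *block-encoding of $Z$ with normalization $a$* if $Z=a(\langle0|\otimes I)U(|0\rangle\otimes I)$. We use the operator input model of [3], with $m,n\ge2$.

**Assumption 2.1.** The input is an oracle $\sum_j|j\rangle\langle j|\otimes U_j$, where $U_j$ block-encodes $A_j$ with normalization $1$. A query is one use of this oracle, possibly controlled or inverted. Operations that do not depend on the input are free.

An *$\epsilon$-solution* consists of an explicit probability vector $y$, a number $v$, and a density matrix $X$ described by a formula in the $A_j$, such that

$$v-\epsilon\le\min_j\operatorname{Tr}(A_jX)\le\lambda_{\max}\Big(\sum_jy_jA_j\Big)\le v.$$

The algorithm runs for $T$ rounds. Put $\iota=C\ln(mnT)$ for a large absolute constant $C$. In the analysis, $\tilde O$ hides a fixed power of $\iota$. A probability is *negligible* if it is at most $(mnT)^{O(1)}e^{-\Omega(\iota)}$.

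### 2.2 Functions of block-encoded operators

Call $f:\mathbb R\to\mathbb R$ *regular* if $\sup|f^{(r)}|\le c^{r+1}(r!)^2$ for all $r\ge0$ and an absolute constant $c$. This Gevrey class is closed under shifts, products and composition with analytic functions, and it contains cutoff functions. Fix a nondecreasing regular $\Theta$ that equals $0$ on $(-\infty,-1]$ and $\pi/2$ on $[0,\infty)$.

We use the following results of [19]. Normalizations multiply under products and add under linear combinations, and a linear combination costs, up to a constant, as much as its most expensive term. If a Hermitian $H$ has normalization $\beta$, and a real polynomial $P$ of degree $D$ is bounded by $1/2$ on $[-1,1]$, then $P(H/\beta)$ can be block-encoded with $O(D)$ calls. Moreover, $e^{iH}$ can be applied to error $\xi$ with $O(\beta+\log(1/\xi))$ calls.

By Jackson's theorem, a regular $f(\beta x)$ is within $c(\pi c\beta r^2/D)^r$ of a polynomial of degree $D\ge2r$ on $[-1,1]$. Taking $r$ of order $\iota$ gives the following.

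**Fact 2.2.** Let $H$ be Hermitian with normalization $\beta\ge1$, and let $f$ be regular. With $\tilde O(\beta)$ calls and error $e^{-\iota}$, one can block-encode $f(H)$ with normalization $O(1)$, or apply a controlled $e^{if(H)}$.

We nest this construction to constant depth and use it polynomially often. Its errors change the law of a run negligibly, so we treat it as exact.

**Fact 2.3.** Let $S$ be Hermitian with normalization $\beta\ge1$. With $\tilde O(\beta\sqrt n)$ calls and negligible failure probability, one can find $c\in\frac14\mathbb Z$ with $\operatorname{Tr}e^{S-cI}\in[\frac12,1]$.

This is standard partition function estimation [5]. Appendix A recalls the proof.

### 2.3 Fermionic registers

A *register* has state space $\bigoplus_p\Lambda^p(\mathbb C^n)$. Its $p$-particle sector $\Lambda^p(\mathbb C^n)$ is the antisymmetric subspace of $(\mathbb C^n)^{\otimes p}$. On this sector, $\Gamma(U)$ acts as $U^{\otimes p}$, and $d\Gamma(O)$ acts as the sum of $O$ over the $p$ factors.

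For an orthonormal basis $(v_i)$, the *occupation numbers* $d\Gamma(v_iv_i^\dagger)$ of the *modes* $v_i$ are commuting projectors. The register of a direct sum is the tensor product of the registers of the summands.

On the sectors $p\le P$, applying $\Gamma(U)$ takes $P$ calls to $U$. Block-encoding $d\Gamma(O)$ takes one call to the encoding of $O$ and multiplies the normalization by $P$.

## 3 The Fermionic Multiscale Weights (FMW) algorithm

The algorithm accesses Gibbs states through the following two statements, proved in Appendix A.

**Proposition 3.1 (Gibbs samples).** Let $H$ be Hermitian and block-encoded with $O(1)$ queries and normalization $\beta\ge1$. Suppose $\rho=e^H$ has trace at most $1$, and let $k\ge1$. After a setup of $\tilde O(\beta\sqrt{nk})$ queries, one can draw any number of independent *samples*. A sample of size $\kappa\in[1,k]$ costs $\tilde O(\kappa\beta\sqrt{n/k})$ queries. It is a state $\sigma$, together with an operator $\widehat O$ for each Hermitian $O$ of normalization $O(1)$, such that:

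1. $\widehat O$ commutes with $\sigma$.
2. In the state $\sigma$, the observable $\widehat O-\operatorname{Tr}(\rho O)$ is distributed as a sum of independent centered variables of size $O(1/\kappa)$ and total variance $O(\iota/\kappa)$.
3. Outside particle sectors of negligible weight, $\widehat O$ has a block-encoding with normalization $\tilde O(1)$. It uses one call to the encoding of $O$ and $\tilde O(\beta)$ further queries.

**Lemma 3.2 (Reading a sample).** Let $Z_1,Z_2,\dots$ be a finite list of Hermitian operators that is fixed in advance. Suppose each commutes with $\sigma$ and has normalization $a$. From one copy of $\sigma$, one can obtain estimates $\hat z_i\in\{\pm2a\}$ with $\mathbb E\hat z_i=\operatorname{Tr}(\sigma Z_i)$, using $\tilde O(1)$ calls to each encoding.

A setup pays for itself only if the same state is used for many rounds. FMW arranges this by working on several time scales. Small regret on short blocks keeps the Gibbs state of a longer block usable.

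Fix integers $s,B\ge2$ and let $T=B^{2s}$. For $\ell=0,\dots,s$, split the rounds into *level-$\ell$ blocks* of length $T_\ell=B^{s+\ell}$. Let $\Delta=\iota^{c_0}\sqrt T$ for a large absolute constant $c_0$, and set

$$\Delta_\ell=4B\iota^\ell\Delta,\qquad \eta_\ell=\frac1{2\Delta_{\ell-1}}.$$

In each round the algorithm plays either a row $j_t$ or a matrix $W_t\succeq0$. For a set $\mathcal I$ of rounds, define

$$S(\mathcal I)=\sum_{\text{row rounds }t\in \mathcal I}A_{j_t},\qquad u_j(\mathcal I)=-\sum_{\text{matrix rounds }t\in \mathcal I}\operatorname{Tr}(A_jW_t).$$

The aim is to keep $\lambda_{\max}(S(\mathcal I))$ and all $u_j(\mathcal I)$ small.

Let $\operatorname{res}:\mathbb R\to[0,4]$ be a regular function equal to $1/(1-x)$ for $x\le\frac12$. With $p=\lceil\log_2m\rceil$, a random *priority* $\pi\in\{0,\dots,p\}$ has law $\Pr(\pi\le i)=2^{i-p}$.

**Algorithm 1 (FMW).** Every expert is created with weight $1$. Create a permanent row expert for $j=1$. For $t=1,\dots,T$:

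1. For each level $\ell=1,\dots,s$:
   - (a) If a level-$\ell$ block begins, retire the row experts of this level and draw independent priorities $\pi_1,\dots,\pi_m$.
   - (b) If a level-$(\ell-1)$ block begins, this is a *checkpoint*. Let $\mathcal I$ be the elapsed part of the level-$\ell$ block.
     - Use Fact 2.3 to form the *reference* $\rho=\exp(\eta_\ell S(\mathcal I)-cI)$. Run its setup with $k=T_{\ell-1}$, and retire the matrix expert of this level.
     - Search for the rows with $u_j(\mathcal I)\ge(3\pi_j+1)\Delta_{\ell-1}$, using Proposition 4.5 if $n\ge m$ and Proposition 4.7 otherwise. Create a row expert for each row returned.
   - (c) Let $\mathcal I'$ be the elapsed part of the level-$(\ell-1)$ block, and put
   $$R=\operatorname{res}(\eta_\ell S(\mathcal I')),\qquad W=R\rho R.\tag{2}$$
   Estimate $\operatorname{Tr}W$ to within $1/32$ from $\tilde O(1)$ samples of size one. If the estimate is below $3/32$, retire the matrix expert of this level. Otherwise create one if there is none. This expert proposes $W$.
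2. Draw a live expert with probability proportional to its weight, and play its row or matrix.
3. If row $j_t$ is played, each matrix expert gains $\operatorname{Tr}(A_{j_t}W)$ for its own $W$. If $W_t$ is played, each expert for row $j$ gains $-\operatorname{Tr}(A_jW_t)$. All other gains are zero.
4. Estimate the gains by Lemma 3.2, applied to the operators $\widehat{RA_jR}$ on one fresh size-one sample of each reference involved. Let $a=\tilde O(1)$ bound the gains and their estimates. Multiply each weight by $\exp(\hat g/(a\sqrt T))$, where $\hat g$ is the expert's estimated gain.

## 4 The query complexity of FMW

### 4.1 Main results of FMW

**Theorem 4.1.** Fix $\delta>0$. Under Assumption 2.1, $O(\log(1/\epsilon))$ runs of Algorithm 1 produce an $\epsilon$-solution of (1) with probability at least $2/3$. The total number of queries is at most

$$\epsilon^{-\delta}\left(\frac{\sqrt{\max\{m,n\}}}{\epsilon^2}+\frac{\sqrt{\min\{m,n\}}}{\epsilon^3}+\frac1{\epsilon^5}\right)\operatorname{polylog}\frac{mn}\epsilon,$$

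where the polylogarithmic factor depends on $\delta$.

**Remark 4.2.** If the input encodings have normalization $\alpha$, as for $\alpha$-sparse matrices, the bound is multiplied by $\alpha$ up to logarithms. To see this, apply Fact 2.2 to a regular function equal to $x$ on $[-1,1]$. For an SDP in standard form, the reduction in [3] divides $\epsilon$ by the product of the primal and dual radii.

### 4.2 The analysis of FMW

The first step shows that no expert gains much during its life. The proof is in Appendix B.

**Proposition 4.3.** Except with negligible probability, the true cumulative gain of every expert is at most $\Delta$ at all times.

The next step controls the matrix side. The guarantee at level $\ell-1$ keeps the resolvent in (2) bounded. The Golden–Thompson inequality then turns Proposition 4.3 into the guarantee at level $\ell$. See Appendix C.

**Proposition 4.4.** Except with negligible probability, $\lambda_{\max}(S(\mathcal I))\le\Delta_\ell$ for every $\ell$ and every prefix $\mathcal I$ of a level-$\ell$ block.

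At a checkpoint of level $\ell$, call row $j$ *violated* if $u_j(\mathcal I)\ge(3\pi_j+1)\Delta_{\ell-1}$, and *suspect* if $u_j(\mathcal I)>3\pi_j\Delta_{\ell-1}$. Let $K=\lceil2T\iota\rceil$. The search is described in Appendix D.

**Proposition 4.5.** A level-$\ell$ search can be performed with $\tilde O\big(T_\ell(\sqrt n+\sqrt{mT})\big)$ queries, and it returns $\tilde O(T)$ rows. If at most $K$ rows are suspect, it returns every violated row except with negligible probability.

The random priorities ensure that there are never more than $K$ suspects. This gives the guarantee for rows, proved in Appendix E.

**Proposition 4.6.** Except with negligible probability, $u_j(\mathcal I)\le\Delta_\ell$ for every $j$, every $\ell$, and every prefix $\mathcal I$ of a level-$\ell$ block.

At level $s$, Propositions 4.4 and 4.6 give a certificate for whichever side played at least half of the rounds. Appendix F completes the proof of Theorem 4.1.

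### 4.3 Extension to many constraints

Proposition 4.5 applies spectral filters inside every step of a Grover search, which is wasteful when $m>n$. We can apply them once outside the search, at the price of more expensive samples. The proof is also in Appendix D.

**Proposition 4.7.** The search of Proposition 4.5 can instead be performed with $\tilde O\big(T_\ell(\sqrt m+\sqrt{nT}+T^{3/2})\big)$ queries.

## 5 Lower bound on the query complexity

**Theorem 5.1.** Let $\epsilon\le10^{-3}$ and $\min\{m,n\}\ge\epsilon^{-2}$. Under Assumption 2.1, every quantum algorithm that outputs an $\epsilon$-optimal $y$ for (1) with probability at least $2/3$ makes $\Omega(\sqrt{\max\{m,n\}}/\epsilon^2)$ queries.

The hard instances hide order $\epsilon^{-2}$ marks on the longer side, each of strength $O(\epsilon)$. A Hadamard matrix forces every good $y$ to reveal information about almost all of them. Forcing the output to reveal many hidden items is also the strategy of [6] for graph sparsification. We finish with the adversary method [2]; see Appendix G. The theorem concerns finding $y$, and estimating only the value may be easier.

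## References

[1] Z. Allen-Zhu, Z. Liao, L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. STOC 2015.

[2] A. Ambainis. Quantum lower bounds by quantum arguments. JCSS, 2002.

[3] J. van Apeldoorn, A. Gilyén. Improvements in quantum SDP-solving with applications. ICALP 2019.

[4] J. van Apeldoorn, A. Gilyén. Quantum algorithms for zero-sum games. Preprint, 2019.

[5] J. van Apeldoorn, A. Gilyén, S. Gribling, R. de Wolf. Quantum SDP-solvers: better upper and lower bounds. FOCS 2017.

[6] S. Apers, R. de Wolf. Quantum speedup for graph sparsification, cut approximation and Laplacian solving. FOCS 2020.

[7] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC 2007.

[8] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. STOC 2009.

[9] A. Bouland, Y. Getachew, Y. Jin, A. Sidford, K. Tian. Quantum speedups for zero-sum games via improved dynamic Gibbs sampling. ICML 2023.

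[10] F. Brandão, A. Dalzell, A. Gilyén, F. Vasconcelos. Solving sparse SDPs in sublinear time: a classical algorithm inspired by the quantum OR lemma. arXiv:2609.40302.

[11] F. Brandão, A. Kalev, T. Li, C. Lin, K. Svore, X. Wu. Quantum SDP solvers: large speed-ups, optimality, and applications to quantum learning. ICALP 2019.

[12] F. Brandão, K. Svore. Quantum speed-ups for solving semidefinite programs. FOCS 2017.

[13] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. Contemporary Mathematics, 2002.

[14] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. COLT 2021.

[15] C.-F. Chen, A. Gilyén. Efficient shadow tomography of thermal states. Preprint, 2026.

[16] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.

[17] A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML 2015.

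[18] M. Gao, Z. Ji, T. Li, Q. Wang. Logarithmic-regret quantum learning algorithms for zero-sum games. NeurIPS 2023.

[19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.

[20] M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. Operations Research Letters, 1995.

[21] Y. Hamoudi. Preparing many copies of a quantum state in the black-box model. Physical Review A, 2022.

[22] A. Harrow, C. Lin, A. Montanaro. Sequential measurements, disturbance and property testing. SODA 2017.

[23] S. Senge. LAIF: autoresearch for the rest of us. arXiv:2612.01141, Section 10.31.2.

[24] Approximate Nash equilibria in zero-sum games via Heisenberg-scaling quantum estimation. arXiv:2612.39580.

## Appendix A. Proofs for Sections 2 and 3

### A.1 Proof of Fact 2.3

Take a regular $f\ge0$ with $f(x)=e^{x/2}$ for $x\le1$ and $f\ge\sqrt e$ elsewhere. Then

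$$\min\{2,\operatorname{Tr}f(S-cI)^2\}=\min\{2,\operatorname{Tr}e^{S-cI}\}.$$

Amplitude estimation [13] estimates a probability $q$ to within $O(\sqrt q/Q+1/Q^2)$ from $Q$ calls. Apply it to $f(S-cI)$ acting on a maximally entangled state, with $Q=O(\sqrt n)$, and take the median of $O(\iota)$ runs. This estimates the displayed quantity to within $0.1$.

Binary search finds $c\in\frac14\mathbb Z$ whose estimate is at most $0.9$ while the estimate at $c-\frac14$ exceeds $0.9$. The trace at $c$ then lies in $[0.8e^{-1/4},1]\subset[\frac12,1]$. ∎

### A.2 Filling a register

**Lemma A.1.** Let $H$ have normalization $\beta\ge1$, and let $\phi$ be regular. Suppose $\phi(\lambda)\ne\pi$ for at most $r\le n$ eigenvalues $\lambda$ of $H$, and let $1/r\le q\le1$. With $\tilde O(\beta q\sqrt{nr})$ calls one can prepare a register whose eigenmodes are occupied independently. The occupation probability is exactly $q$ if $\phi(\lambda)=0$, zero if $\phi(\lambda)=\pi$, and at most $q$ otherwise.

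*Proof.* Use the register of $\mathbb C^2\otimes\mathbb C^n$. Call $|0\rangle\otimes\mathbb C^n$ the reservoir and $|1\rangle\otimes\mathbb C^n$ the store. Start with a full reservoir and an empty store. Up to a phase, this state is $\bigwedge_i(|0\rangle\otimes v_i)$ for any orthonormal basis, and in particular for an eigenbasis of $H$.

Let $J=2\lceil\sqrt{n/r}\rceil$ and $\theta=\arcsin(\sqrt q)/J\le\sqrt{qr/n}$. Repeat the following two operations $J$ times:

1. Rotate the $\mathbb C^2$ factor of every particle by $\theta$. This needs no query.
2. Apply $\Gamma(e^{i\phi(H)})$ to the store.

The state always has the form $\bigwedge_i(x_i\otimes v_i)$. In each step, $x_i\in\mathbb C^2$ is rotated by $\theta$ and then multiplied by $\operatorname{diag}(1,e^{i\phi(\lambda_i)})$.

If $\phi(\lambda_i)=0$, the rotations add up and the final occupation probability is $q$. If $\phi(\lambda_i)=\pi$, a step is a reflection, so the probability never exceeds $\theta^2$ and is zero after an even number of steps. In every case the angle between $x_i$ and $|0\rangle$ grows by at most $\theta$ per step, so the probability never exceeds $q$.

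Expanding the wedge product and tracing out the reservoir gives a diagonal state with independent occupations. At all times the expected number of stored particles is at most $qr+n\theta^2\le2qr$. By Chernoff's bound, the sectors with more than $P=O(qr+\iota)$ particles have negligible weight. It therefore suffices to apply the phase to $P$ particles, at total cost $\tilde O(JP\beta)=\tilde O(\beta q\sqrt{nr})$. ∎

### A.3 Proof of Proposition 3.1

**Bands.** Let $L=\lceil\ln n\rceil$, and define

$$\chi_b(x)=\sin\Theta(x+b)\cos\Theta(x+b-1)\quad(0\le b<L),\qquad \chi_L(x)=\cos\Theta(x+L-1).$$

For $b<L$ we have $\chi_b^2(x)=\sin^2\Theta(x+b)-\sin^2\Theta(x+b-1)$. Hence $\sum_b\chi_b^2(x)=1$ for $x\le0$.

Put $h_b=e^{(H+bI)/2}\chi_b(H)$. This is a regular function of $H$ with norm at most $\sqrt e$. Since $\operatorname{Tr}e^H\le1$ implies $H\preceq0$,

$$\operatorname{Tr}(\rho O)=\sum_{b=0}^Le^{-b}\operatorname{Tr}(h_bOh_b).\tag{3}$$

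For $b<L$, let $V_b$ be the span of the eigenvectors with eigenvalue at least $-b-1$, and let $\phi_b(x)=\pi-2\Theta(x+b+1)$. Let $V_L=\mathbb C^n$ and $\phi_L=0$. Then $h_b$ is supported on $V_b$, and $\phi_b(H)$ vanishes on $V_b$. At most $e^{b+2}$ eigenvalues exceed $-b-2$, so Lemma A.1 applies with $r_b=\min\{n,e^{b+2}\}$.

**Registers.** If $r_b\le k$, the setup prepares a permanent register with $q_b=1$. If $r_b>k$, each sample prepares a fresh register with $q_b=\kappa/r_b$. Lemma A.1 gives the two stated costs. Let $\sigma$ be the joint state of the fresh registers, and set

$$\widehat O=\sum_b\frac{e^{-b}}{q_b}\,d\Gamma(h_bOh_b),\tag{4}$$

where term $b$ acts on register $b$.

In a permanent register, all of $V_b$ is occupied. Its term in (4) therefore acts as the scalar $e^{-b}\operatorname{Tr}(h_bOh_b)$. Every operator formed from the $\widehat O$ by sums, products and functions leaves this register unchanged and unentangled. It can be reused indefinitely.

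**Properties.** The state of a fresh register is a function of the total particle number and of the occupation numbers of the eigenmodes outside $V_b$. The operator $d\Gamma(h_bOh_b)$ commutes with all of these, which proves (1).

The restriction of this state to $V_b$ depends only on the number of particles in $V_b$. The occupations are thus independent Bernoulli$(q_b)$ variables in every orthonormal basis of $V_b$. Choose a basis that diagonalizes $h_bOh_b$. Term $b$ of (4) becomes a combination of at most $r_b$ such variables, with coefficients $O(e^{-b}r_b/\kappa)=O(1/\kappa)$. Its variance is $O(r_bq_b/\kappa^2)=O(1/\kappa)$. Together with (3), this proves (2).

Finally, set term $b$ to zero on the sectors with more than $P_b=O(\iota q_br_b)$ particles. These sectors have negligible weight, and the truncated operator still commutes with $\sigma$. Its normalization is $O(\sum_be^{-b}P_b/q_b)=O(\iota^2)$, which proves (3). ∎

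We always use this truncation. For large $C$ it changes each mean by less than $1/T$.

### A.4 Proof of Lemma 3.2

Take a regular $\vartheta$ with $\sin^2\vartheta(x)=\frac12+\frac x4$ on $[-1,1]$. Using controlled $e^{\pm i\vartheta(Z_i/a)}$, rotate a fresh qubit by the angle $\vartheta(Z_i/a)$ and measure it. The Kraus operators are $\sin\vartheta(Z_i/a)$ and $\cos\vartheta(Z_i/a)$. Output $2a$ for the first and $-2a$ for the second.

The mean output is $\operatorname{Tr}(\sigma Z_i)$. Both Kraus operators commute with $\sigma$, so the state averaged over outcomes is again $\sigma$. As the list is fixed in advance, the same calculation applies to every later measurement. ∎

### A.5 Costs inside FMW

A reference of level $\ell$ has $k=B^{s+\ell-1}$. Since $\eta_\ell T_\ell\le B^{\ell-1}$, it has $\beta=\tilde O(B^{\ell-1})=\tilde O(\sqrt k)$. Consequently:

$$\begin{gathered}\text{normalization and setup cost }\tilde O(k\sqrt n),\qquad\text{a sample of size }\kappa\text{ costs }\tilde O(\kappa\sqrt n),\\ \text{encoding }R,\ h_b\text{ or }\widehat{RA_jR}\text{ costs }\tilde O(\sqrt T).\end{gathered}\tag{5}$$

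In Appendices B–F we stop the analysis at the first incorrect normalization or trace estimate. The probability that one occurs is negligible.

## Appendix B. Proof of Proposition 4.3

At most $N=1+sT(m+1)$ experts are ever created. Let $\Psi_t$ be the sum of $N$ weights, counting experts not yet created as $1$ and freezing the weights of retired experts.

Condition on everything before step 2 of round $t$. Let $g(e,e')$ be the gain of expert $e$ when $e'$ is drawn. By step 3, $g(e,e')=-g(e',e)$. Hence the live weights $w_e$ satisfy $\sum_{e,e'}w_ew_{e'}g(e,e')=0$.

Each estimate is bounded by $a\ge1$ and has bias at most $1/T$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\mathbb E[\Psi_{t+1}\mid\text{past}]\le(1+2/T)\Psi_t.$$

This uses only the marginal law of each estimate, so correlations between estimates do not matter.

By Ville's inequality, $\max_t\Psi_t\le Ne^{2+\iota}$ except with probability $e^{-\iota}$. Every cumulative estimated gain is then at most $O(a\iota\sqrt T)$. By Azuma's inequality and a union bound over experts and times, the true and estimated cumulative gains differ by $O(a\sqrt{T\iota})$. The sum of these two bounds is at most $\Delta$ when $c_0$ is large. ∎

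## Appendix C. Proof of Proposition 4.4

Work on the event of Proposition 4.3 and use induction on $\ell$. Level $0$ is immediate from $T_0=\sqrt T$.

Fix $\ell\ge1$ and one checkpoint, with reference $\rho=e^{S_0-cI}$ and $z=\operatorname{Tr}\rho\in[\frac12,1]$. During the following level-$(\ell-1)$ block, write $G=\eta_\ell S(\mathcal I')$. By induction $G\preceq I/2$ throughout. Thus $R=(I-G)^{-1}$ and $\|R\|\le2$.

Consider the potential $\Phi=\operatorname{Tr}(\rho R)$, which starts at $z$. A matrix round leaves it unchanged. A row round adds $D=\eta_\ell A_{j_t}$ to $G$, and the new resolvent satisfies $R'=R+RDR+RDR'DR$. Therefore

$$\Phi'\le\Phi+\eta_\ell\operatorname{Tr}(A_{j_t}W)+8\eta_\ell^2.\tag{6}$$

Suppose this level has no live matrix expert in some round. Then $\operatorname{Tr}W\le1/8$, and Cauchy–Schwarz gives

$$\Phi^2\le z\operatorname{Tr}(\rho R^2)\le z/8\le z^2/4.$$

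By (6), the potential is at most $z$ after that round.

It follows that every matrix expert starts its life with $\Phi\le z$. Summing (6) over its life gives

$$\Phi\le z+\eta_\ell\Delta+8\eta_\ell^2T\le z+\frac1{4B}\le z\Big(1+\frac1B\Big).$$

This bound therefore holds at all times. The Golden–Thompson inequality and $e^x\le1/(1-x)$ for $x<1$ now yield

$$\operatorname{Tr}e^{S_0+G}\le\operatorname{Tr}(e^{S_0}e^G)\le e^c\Phi\le\Big(1+\frac1B\Big)\operatorname{Tr}e^{S_0}.$$

A level-$\ell$ block has $B$ checkpoints. Hence each of its prefixes satisfies $\operatorname{Tr}e^{\eta_\ell S(\mathcal I)}\le en$, and

$$\lambda_{\max}(S(\mathcal I))\le2(1+\ln n)\Delta_{\ell-1}\le\Delta_\ell.\qquad∎$$

## Appendix D. Proofs of Propositions 4.5 and 4.7

Condition on the history and the priorities. Write $u_j=u_j(\mathcal I)$ and $\Delta'=\Delta_{\ell-1}$. If $\mathcal I$ contains no matrix round, return the empty list.

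### D.1 Testing a set of rows

Suppose we have a state $\omega$ and Hermitian operators $Z_j$ with normalization $\tilde O(T_\ell)$ such that

$$\text{in the state }\omega,\ Z_j\text{ is within }\Delta'/4\text{ of }u_j,\text{ except with negligible probability }\xi.\tag{7}$$

Let $g:\mathbb R\to[0,1]$ be regular, equal to $0$ below $\frac14$ and to $1$ above $\frac34$. Let $f:\mathbb R\to[0,1]$ be even and regular, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. For a set $Q$ of rows, define

$$g_j=g(Z_j/\Delta'-3\pi_jI),\qquad F=\sum_{j\in Q}|j\rangle\otimes g_j,\qquad E_Q=f\big(\sqrt{F^\dagger F}\big).$$

If $Q$ contains no suspect row, then $\operatorname{Tr}(\omega E_Q)\le16\operatorname{Tr}(\omega F^\dagger F)\le16m\xi\le1/3$.

Suppose instead that $j\in Q$ is violated. Let $\psi$ purify $\omega$, and let $\Pi$ project onto the eigenvalues of $F^\dagger F$ below $1/4$. Since $g_j^2\preceq F^\dagger F$, we have $\|\Pi g_j\|\le1/2$. Thus

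$$\|\Pi\psi\|\le\|\Pi g_j\psi\|+\|(I-g_j)\psi\|\le\tfrac12+\sqrt\xi,$$

and $\operatorname{Tr}(\omega E_Q)\ge2/3$.

The operator $F$ has normalization $O(\sqrt{|Q|})$. Moreover, $E_Q$ is a diagonal block of $f$ applied to the Hermitian dilation of $F$. By Fact 2.2, encoding $E_Q$ with normalization $O(1)$ takes

$$\tilde O\big(\sqrt{|Q|}\;T_\ell/\sqrt T\big)\tag{8}$$

calls to the encoding of $\sum_j|j\rangle\langle j|\otimes Z_j$.

### D.2 A fixed list of tests

Partition the rows uniformly at random into $M=\min\{m,2K\}$ buckets of nearly equal size. For each bucket and each bit position, let $Q$ consist of the members whose index has a $1$ in that position. Use $O(\iota)$ independent partitions. This gives $\tilde O(T)$ sets, with $\sum_Q\sqrt{|Q|}=\tilde O(\sqrt{mT})$.

In D.3 and D.4 we estimate every $\operatorname{Tr}(\omega E_Q)$ to within $0.1$. We do so by applying Lemma 3.2 to the whole list on each of $O(\iota)$ independent states. Compare the estimates with $1/2$, read each bucket's answers as the bits of an index, and return the valid indices obtained.

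Two given rows share a bucket with probability at most $1/M$, and never if $M=m$. If at most $K$ rows are suspect, a given violated row is therefore the only suspect in its bucket with probability at least $1/2$. In that case D.1 shows that its index is read correctly. Except with negligible probability, every violated row is returned by some partition.

### D.3 Proof of Proposition 4.5

Consider each reference that underlies $\kappa\ge1$ of the matrices played in $\mathcal I$. It was in use for $k$ rounds, so $\kappa\le k$. Draw a sample of size $\kappa$ from it. Let $O_j$ be the average of $R_tA_jR_t$ over those $\kappa$ rounds, where $R_t$ is the factor of $W_t$ in (2).

Let $\omega$ be the product of these samples, and let $Z_j=-\sum_{\text{references}}\kappa\widehat{O_j}$. By Proposition 3.1, $Z_j-u_j$ is distributed as a sum of independent centered variables of size $O(1)$ and total variance $O(\iota T)$. Bernstein's inequality gives (7).

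Every $Z_j$ commutes with $\omega$, and hence so does every $E_Q$. Lemma 3.2 therefore applies. By (5), the samples cost $\tilde O(T_\ell\sqrt n)$ queries and an encoding of $Z_j$ costs $\tilde O(\sqrt T)$. By (8), all tests together cost $\tilde O(T_\ell\sqrt{mT})$. ∎

### D.4 Proof of Proposition 4.7

For every matrix round $t\in \mathcal I$, apply the construction of A.3 to its reference with $k=\kappa=1$. All registers are now fresh. Let $\sigma$ be their joint state. It costs $\tilde O(T_\ell\sqrt{nT})$ queries.

For register $(t,b)$, a block-encoding of $R_th_b$ with constant normalization $a_0$ defines an isometry

$$Yv=(R_th_bv/a_0)\oplus Y_\perp v\in\mathbb C^n\oplus\mathcal K,$$

where $\mathcal K$ is the subspace with nonzero ancilla. Let $\mathcal Y$ apply these isometries to every particle of every register. This costs $\tilde O(T_\ell\sqrt T)$ queries. Put

$$\omega=\mathcal Y\sigma\mathcal Y^\dagger,\qquad Z_j=-\sum_{t,b}\frac{a_0^2e^{-b}}{q_b}\,d\Gamma(A_j\oplus0),$$

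where term $(t,b)$ acts on the corresponding register.

By (3) and (4), the mean of $Z_j$ is $u_j$. The contributions of different rounds are independent, and each is $\tilde O(1)$ after truncation. Hoeffding's inequality gives (7). An encoding of $Z_j$ now takes $O(1)$ queries.

We apply Lemma 3.2 to $\sigma$ and the operators $\mathcal Y^\dagger E_Q\mathcal Y$, so we must check that they commute. Fix a register and an eigenvector $v$ of its Hamiltonian outside $V_b$. Let $U=I-2vv^\dagger$.

Since $h_bU=h_b$ and $Y$ is an isometry, the maps $Y_\perp U$ and $Y_\perp$ have the same Gram matrix. Hence $YU=(I\oplus U')Y$ for some unitary $U'$ on $\mathcal K$. The operator $\Gamma(I\oplus U')$ commutes with every $Z_j$, and thus with $E_Q$. It follows that $\mathcal Y^\dagger E_Q\mathcal Y$ commutes with $\Gamma(U)=I-2\,d\Gamma(vv^\dagger)$. It also preserves the particle number of each register. By the description of $\sigma$ in A.3, it commutes with $\sigma$.

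By (8), the operators $E_Q$ cost $\tilde O(T_\ell\sqrt m)$ queries in total. The $\tilde O(T)$ uses of $\mathcal Y$ cost $\tilde O(T_\ell T^{3/2})$. ∎

## Appendix E. Proof of Proposition 4.6

Fix a level-$\ell$ block, and put $\tau=3\Delta_{\ell-1}$. We first bound the number of suspects.

Fix a vector $u\in\mathbb R^m$. Call $u$ *admissible* if $u_j\le\tau(\pi_j+1)$ for all $j$. Let $i_j$ be the least integer $i\ge0$ with $u_j\le\tau(i+1)$. Admissibility means that $\pi_j\ge i_j$ for all $j$, and a suspect row must then have $\pi_j=i_j$.

For $1\le i\le p$ we have $\Pr(\pi_j=i)=\Pr(\pi_j<i)$. Consequently

$$\mathbb E\big[2^{\mathbf 1\{\pi_j=i_j\}}\mathbf 1\{\pi_j\ge i_j\}\big]$$

equals $1$ if $1\le i_j\le p$, equals $0$ if $i_j>p$, and is at most $1+1/m$ if $i_j=0$. By independence and Markov's inequality,

$$\Pr(u\text{ is admissible and has more than }K\text{ suspects})\le e\,2^{-K}.$$

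For a fixed input, $u(\mathcal I)$ is determined by the row or level played in each round and by the constants $c$ of the references. There are at most $e^{T\iota/2}$ such records, and the set of possible records does not depend on the priorities. Take a union bound over records, prefixes and blocks. Except with negligible probability, every admissible vector that can arise has at most $K$ suspects.

Work on this event and on the events of Propositions 4.3, 4.5 and 4.7. Level $0$ holds because $\operatorname{Tr}W_t\le16$. Assume the claim at level $\ell-1$. We show by induction on time that $u(\mathcal I)$ remains admissible in a level-$\ell$ block.

As long as it has been admissible, every search has returned all violated rows. A row that was not returned at a checkpoint had $u_j<(3\pi_j+1)\Delta_{\ell-1}$ there. Until the next checkpoint, its value rises by at most $\Delta_{\ell-1}$. Once the row is returned, Proposition 4.3 limits its further rise to $\Delta\le\Delta_{\ell-1}$. Thus

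$$u_j(\mathcal I)\le3(\pi_j+1)\Delta_{\ell-1}\le3(p+1)\Delta_{\ell-1}\le\Delta_\ell$$

throughout the block. ∎

## Appendix F. Proof of Theorem 4.1

**One run.** Suppose that $32\Delta_s/T\le\epsilon/8$. If at least half of the rounds play rows, Proposition 4.4 shows that their empirical distribution $y$ satisfies $\lambda_{\max}(\sum_jy_jA_j)\le\epsilon/8$.

Otherwise at least half of the rounds play matrices, each of trace at least $1/16$. By Proposition 4.6, the state $X=\sum_tW_t/\operatorname{Tr}\sum_tW_t$ satisfies $\min_j\operatorname{Tr}(A_jX)\ge-\epsilon/8$.

**Binary search.** Maintain a lower bound on the value certified by some $X$, and an upper bound certified by some $y$. Initially these are $-1$ and $1$. Run FMW on the matrices $(A_j-vI)/2$, where $v$ is the midpoint. The outcome moves either the upper bound to $v+\epsilon/4$ or the lower bound to $v-\epsilon/4$. An interval of width $w$ becomes one of width $w/2+\epsilon/4$, so $O(\log(1/\epsilon))$ runs give an $\epsilon$-solution. The total failure probability is negligible.

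**Cost.** By (5), the setups and the samples of steps 1(c) and 4 cost $\tilde O(T\sqrt n)$ queries. At most $\tilde O(BT)$ experts are alive at any time, so reading the samples costs $\tilde O(BT^{5/2})$. Level $\ell$ performs $T/T_{\ell-1}$ searches. By Propositions 4.5 and 4.7, one run therefore costs

$$\tilde O\Big(B\big(T\sqrt{d_+}+T^{3/2}\sqrt{d_-}+T^{5/2}\big)\Big).$$

The condition $32\Delta_s/T\le\epsilon/8$ reads $B^{s-1}\ge1024\,\iota^{s+c_0}/\epsilon$. For fixed $s$, it is met by an integer $B=\epsilon^{-1/(s-1)}\operatorname{polylog}(mn/\epsilon)$. Then $T=\epsilon^{-2-2/(s-1)}\operatorname{polylog}(mn/\epsilon)$. Taking $s=1+\lceil6/\delta\rceil$ gives the stated bound. ∎

## Appendix G. Proof of Theorem 5.1

Let $k$ be the largest power of two not exceeding $(200\epsilon)^{-2}$, and let $w$ be the largest even integer not exceeding $d_+/k$. Let $\mathsf H$ be a $k\times k$ Hadamard matrix whose first column is all ones.

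The hidden input is $z\in[w]^k$. Put $\varsigma(l)=1$ for $l\le w/2$ and $\varsigma(l)=-1$ otherwise. We construct diagonal instances in which every $\epsilon$-optimal $y$ reveals at least $98\%$ of the signs $\varsigma(z_g)$. Matrices and diagonal positions are duplicated to reach sizes exactly $m$ and $n$.

**The case $n\ge m$.** Index the matrices by $(h,\tau)\in[k]\times\{\pm1\}$ and the positions by $(g,l)\in[k]\times[w]$. The entry is

$$\tfrac12\tau\varsigma(l)\mathsf H_{gh}+4\epsilon\,\mathbf 1\{l=z_g\}.$$

With $x_g=\frac12\sum_h\mathsf H_{gh}(y_{h,+}-y_{h,-})$, the objective equals $2\epsilon+\max_g|\varsigma(z_g)x_g+2\epsilon|$.

The choice $x_g=-2\epsilon\varsigma(z_g)$ is attainable, because $\|2\mathsf H^{-1}x\|_1\le4\epsilon\sqrt k\le1$. So the value is $2\epsilon$. An $\epsilon$-optimal $y$ has $\varsigma(z_g)x_g<0$ for every $g$, which reveals all the signs.

**The case $m>n$.** Index the matrices by $(g,l)$ and the positions by $(h,\tau)$ with $h\ge2$. The entry is

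$$\tfrac12\tau\mathsf H_{gh}-200\epsilon\,\mathbf 1\{l=z_g\}.$$

With $x_g=\sum_ly_{g,l}$, the objective equals

$$\tfrac12\max_{h\ge2}|(\mathsf H^\top x)_h|-200\epsilon\sum_gy_{g,z_g}.$$

Its minimum is $-200\epsilon$, attained by the uniform distribution $y^*$ on the pairs $(g,z_g)$.

An $\epsilon$-optimal $y$ has $\sum_gy_{g,z_g}\ge0.995$ and $|(\mathsf H^\top x)_h|\le2\epsilon$ for $h\ge2$. By Parseval's identity, $\|x-\mathbf 1/k\|_1\le2\epsilon\sqrt k\le0.01$. Hence $\|y-y^*\|_1\le0.02$. Guess $z_g$ to be a maximizer of $l\mapsto y_{g,l}$. Each wrong guess contributes at least $1/k$ to this distance, so at most $0.02k$ guesses are wrong.

**The adversary bound.** Block-encode each diagonal entry $a$ by the rotation through $\arccos a$. All entries lie in $[-3/4,3/4]$. Let $P_{g,l}$ project onto the queries whose long index is $(g,l)$ or one of its duplicates. The oracle is block diagonal with respect to these projectors. Changing $z_g$ from $l$ to $l'$ changes only the blocks $(g,l)$ and $(g,l')$, each by $O(\epsilon)$ in norm.

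Draw $z$ and $g$ uniformly. Obtain $z'$ by moving $z_g$ to a uniform position in the other half of $[w]$. Let $\psi_z$ be the state of the algorithm on input $z$, with measurements deferred. One query changes $\mathbb E\langle\psi_z|\psi_{z'}\rangle$ by at most

$$O(\epsilon)\,\mathbb E\sum_{l\in\{z_g,z'_g\}}\|P_{g,l}\psi_z\|\,\|P_{g,l}\psi_{z'}\|.$$

Given $z$, the index $g$ is uniform, so $\mathbb E\|P_{g,z_g}\psi_z\|^2\le1/k$. Given $z'$, the pair $(g,z_g)$ is uniform over $kw/2$ possibilities, so $\mathbb E\|P_{g,z_g}\psi_{z'}\|^2\le2/(kw)$. By Cauchy–Schwarz and the symmetry between $z$ and $z'$, the change per query is $O(\epsilon/(k\sqrt w))$.

The average inner product starts at $1$. A successful algorithm guesses $\varsigma(z_g)$ with probability at least $\frac23\cdot0.98>0.6$. Its final states on $z$ and $z'$ thus have average trace distance at least $0.2$. By concavity, their average inner product has modulus at most $\sqrt{0.96}$. The number of queries is therefore

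$$\Omega(k\sqrt w/\epsilon)=\Omega\big(\sqrt{d_+}/\epsilon^2\big).\qquad∎$$
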